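# Solving the Bandwidth Problem for Many Weight Functions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandwidth that is efficient for one weighted mean integrated square error is in general inefficient for another. A sequential modification of cross-validation is proposed which yields a single density estimator. For each weight function on a cube in $\mathbb R^d$, it is compared with the kernel estimator whose bandwidth is best for that weight. The kernel is Hölder continuous, compactly supported and of order $k$.

If the density has Hölder exponent $\gamma\le k$ and satisfies a uniform roughness condition, the estimator is asymptotically efficient for every nonzero bounded measurable weight. No estimator has this property at all Hölder densities. Beyond any fixed factor greater than one, the minimax cost of not knowing a weight of Hölder exponent $\alpha<d$ has exact order $n^{-(2\gamma+\alpha)/(2\gamma+d)}$. For $d=1$ and $k=2$, this cost is negligible compared with $n^{-4/5}$, uniformly over Hölder balls, if and only if $2\gamma+5\alpha>4$.

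AMS 2020 Subject Classification: Primary 62G07, Secondary 62G20

Keywords: Nonparametric density estimation, bandwidth, weight function, cross-validation, oracle inequality.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$, which is to be estimated on $\Omega=[0,1]^d$. A *weight* is a measurable function $w:\Omega\to[0,1]$. The error of an estimator $T$ is measured by

$$\mathrm{MISE}_w(T)=E\int_\Omega (T-f)^2w. \tag{1.1}$$

For a kernel $K$ and a bandwidth $h>0$, put $K_h=h^{-d}K(\cdot/h)$ and

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad M_w=\inf_{h>0}\mathrm{MISE}_w(\hat f_h). \tag{1.2}$$

Call $T_n$ *efficient for $w$* if $\limsup_n \mathrm{MISE}_w(T_n)/M_w\le1$. When $w$ is the indicator of a set $A$, the subscript $A$ is used.

Marron (1984) showed that a modified likelihood cross-validation finds an asymptotically optimal bandwidth without knowledge of the smoothness of $f$. His theorem concerns the weight $1_{[a,b]}/f$, with the interval specified in advance. His Remark 4.2 draws attention to this restriction, and observes that other weights can be reached by changing the criterion. The results of Stone (1984), Marron (1987) and Rigollet and Tsybakov (2007) also concern one prescribed weight. Local cross-validation (Hall and Schucany (1989), Mielniczuk, Sarda and Vieu (1989)) works with prescribed local weights.

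A density estimate, however, is usually put to several uses, and each calls for a different weight. The question studied here is whether the weight, like the smoothness, can be left unspecified.

Pointwise methods give only a partial answer. Local plug-in rules (Woodroofe (1970)) attain the best constant, but need precise smoothness assumptions. The bounds of Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Lepski (2014) can be integrated against any weight, but lose both a constant and a logarithmic factor. Cai and Low (2005) determine rates of convergence over prescribed shrinking neighborhoods. Devroye and Lugosi (2000) show that, in $L_1$, the best variable bandwidth cannot be matched even up to a constant.

This paper constructs one estimator with the following properties.

* For every bounded density, it is efficient simultaneously on all boxes $A$ with $M_A\ge(\log n)^5/n$.
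* For every uniformly rough Hölder density whose exponent does not exceed the order of $K$, it is efficient for all nonzero measurable weights. For noninteger exponents, uniform roughness is typical in a sense made precise below.
* For Hölder balls of such exponents, without the roughness condition, it attains the sharp boundary at which ignorance of the weight becomes negligible relative to the classical kernel rate.

Section 2 develops the estimator, which is given by (2.3)–(2.5). Section 3 states the theorems, including the matching lower bounds, and Section 4 contains remarks. The remaining sections contain the proofs.

## 2. Modification of cross-validation

Suppose $f$ is smooth on one half of $\Omega$ and rough on the other. The best bandwidths for the two halves then have different orders, so no single $h$ serves both. Cross-validating separately on blocks helps for weights that are nearly constant on each block, but the block size becomes a new smoothing parameter. The construction below instead lets many weights test the estimate at the same time.

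Fix an integer $m$ and a number $B$ with $1\le m\le n/2$ and $1\le B\le n$. Call the last $m$ observations $Y_1,\dots,Y_m$. Let $\bar f_h$ be the kernel estimator computed from the other $n-m$ observations and truncated to $[0,B]$. Put $\bar f_\infty=0$. The bandwidth will range over

$$\mathcal H=\big([n^{-2},n]\cap n^{-p}\mathbb Z\big)\cup\{\infty\},$$

where the integer $p=p(K,d)$ is fixed in the proof of Lemma B.

Let $g$ be a proposed estimate, and let $v$ be a function vanishing outside $\Omega$. A new observation $Y$ provides the score

$$v(Y)-\int vg, \tag{2.1}$$

whose mean is $\int v(f-g)$. With $v=1_{[a,b]}(\bar f_h-g)/g$, this is the derivative of Marron's corrected log likelihood $1_{[a,b]}(Y)\log g(Y)-\int_a^bg$ in the direction $\bar f_h-g$. With $v=w(\bar f_h-g)$, twice its mean is

$$\int w\big[(g-f)^2-(\bar f_h-f)^2+(\bar f_h-g)^2\big].$$

Thus a bandwidth that beats $g$ for some weight produces a score with positive mean. The idea is to choose $g$ so that an average of all these scores vanishes identically, and then to give more influence to the scores that turn out positive.

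One further modification is needed for weights that are merely measurable. Such a weight can be approximated only outside a small set, so the error must be prevented from concentrating there. Define

$$\mathrm{soft}_a(z)=\mathrm{sign}(z)(|z|-a)_+,\qquad \mathrm{clip}_a(z)=z-\mathrm{soft}_a(z). \tag{2.2}$$

Let $\Psi$ consist of the identity and of these functions, with $a$ ranging over the integer powers of 2 in $[1/n,4n]$.

Let $\mathcal D$ be a countable list of weights, containing the constant 1, with code lengths $L(w)$ satisfying $\sum_{\mathcal D}e^{-L(w)}\le1$. For $e=(w,h,\psi)\in\mathcal D\times\mathcal H\times\Psi$, put

$$\pi_1(e)=\exp(-L(w))/(|\mathcal H|\,|\Psi|).$$

For $t=1,\dots,m$ and $x\in\Omega$, define $g_t(x)\in[0,B]$ by

$$\sum_e\pi_t(e)v_{t,e}(x)=0,\qquad v_{t,e}=w\,\psi(\bar f_h-g_t). \tag{2.3}$$

As a function of $g_t(x)$, the sum is continuous and strictly decreasing. It is nonnegative at 0 and nonpositive at $B$. Hence the root exists, is unique and is measurable. Extend $v_{t,e}$ by zero outside $\Omega$, and update by

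$$\pi_{t+1}(e)=\pi_t(e)\Big[1+\frac{1}{8B^2}\Big(v_{t,e}(Y_t)-\int v_{t,e}\,g_t\Big)\Big]. \tag{2.4}$$

The bracket lies in $[3/4,5/4]$. The estimator is

$$\tilde f=\frac1m\sum_{t=1}^mg_t. \tag{2.5}$$

The mechanism comes from sequential prediction. Experts that are active on part of the space, and that may modify the forecast, appear in Freund, Schapire, Singer and Warmuth (1997) and Blum and Mansour (2007). Tosh and Hsu (2022) use such experts to control prediction error on many groups. Solving (2.3) is an instance of defensive forecasting (Vovk, Takemura and Shafer (2005)). The update is of the type studied by Cesa-Bianchi, Mansour and Stoltz (2007) and Gaillard, Stoltz and van Erven (2014). Its conversion to a fast risk bound follows the idea of Wintenberger (2017).

It remains to specify $\mathcal D$. Throughout, $|x|$ is the maximum norm. For $\beta>0$, let $r$ be the largest integer strictly below $\beta$. The Hölder ball $\mathcal C_\beta$ consists of the functions whose partial derivatives of orders $0,\dots,r$ are bounded by 1, and whose derivatives of order $r$ have increments at most $d|x-y|^{\beta-r}$. Let $\mathcal W_\alpha$ be the set of weights in $\mathcal C_\alpha(\Omega)$, and let $\mathcal W_0$ be the set of all weights. These sets decrease as $\alpha$ increases.

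Fix a Vapnik–Chervonenkis class of measurable subsets of $\Omega$ that contains all boxes, and call its members *windows*. For example, it may also contain the intersections of $\Omega$ with all ellipsoids and half-spaces. The list $\mathcal D$ has three parts.

**(D1)** The constant 1, together with an $n^{-2}$-net in $L_1(\Omega)$ of the indicators of windows. By Dudley (1978), their number $N$ can be taken at most $n^C$. Each has length $\log(3N)$.

**(D2)** A fixed sequence that is $L_1$-dense in $\mathcal W_0$. Its $i$-th term has length $i+1$.

**(D3)** For integers $j\ge0$ and $s\ge1$, form the union of those $\mathcal W_\alpha$ in which every $2^{-j}$-separated set, in supremum norm, has at most $e^s$ elements. Let $\mathcal N(j,s)$ be a maximal $2^{-j}$-separated subset of this union. Since the $\mathcal W_\alpha$ are nested, $|\mathcal N(j,s)|\le e^s$. For $z\in\mathcal N(j,s)$ and $z'\in\mathcal N(j+1,s')$, include

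$$2^{j-2}\big[(z'-3\cdot2^{-j-1})_+-(z-3\cdot2^{-j})_+\big]$$

whenever this function is a weight. Its length is $2s+2s'+j+1$.

Each part contributes at most $1/3$ to $\sum e^{-L(w)}$.

## 3. Asymptotic Optimality Theorems

The kernel may take negative values. It is assumed throughout that

$$\int K=1,\quad K\text{ vanishes outside }[-1,1]^d,\quad K\text{ is Hölder with exponent }\theta\in(0,1]. \tag{3.1}$$

Wherever the integer $k\ge1$ appears, it is also assumed that the moments of $K$ of degrees $1,\dots,k-1$ vanish.

The first theorem needs no smoothness of $f$. It involves the best unweighted error $M_1$ and its fourth-moment analogue

$$S_n=\inf_{h\ge n^{-2}}\Big(E\int_\Omega(\hat f_h-f)^4\Big)^{1/2}.$$

Write $\lambda=n/(n-m)$ and $\tau=B^2/m$.

**Theorem 1:** *Suppose $f\le B$. The following hold with $C$ depending only on $d$, $K$, the class of windows and, in (ii), $\alpha$.*

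*(i) For every window $A$,*
$$\mathrm{MISE}_A(\tilde f)\le\lambda M_A+C\tau\log n.$$

*(ii) For every $0<\alpha<d$ and $w\in\mathcal W_\alpha$,*
$$\mathrm{MISE}_w(\tilde f)\le\lambda M_w+C\tau\big[(nM_1)^{1-\alpha/d}+\log n\big].$$

*(iii) For every weight $w$ and every $w'\in\mathcal D$,*
$$\mathrm{MISE}_w(\tilde f)\le\lambda M_w+CS_n\|w-w'\|_1^{1/2}+C\tau\,[L(w')+\log n].$$

To obtain an estimator that uses no information about $f$, take, for $n\ge8$,

$$m=\lfloor n/\log n\rfloor,\qquad B=\log n. \tag{3.2}$$

Fix any $\Lambda\ge1$, and let $\mathcal F_\gamma$ be the set of densities in $\Lambda\mathcal C_\gamma(\mathbb R^d)$. Put $\Delta_yf=f(\cdot+y)-f$ and $l=\lceil\gamma\rceil+1$. Call $f\in\mathcal F_\gamma$ *uniformly rough* if, for every $A\subset\Omega$ of positive measure,

$$\liminf_{u\to0}\;u^{-2\gamma}\sup_{|y|\le u}\int_A(\Delta_y^lf)^2>0. \tag{3.3}$$

This says that the exponent $\gamma$ is exact on every set of positive measure. It is a local relative of the self-similarity conditions used for confidence bands by Giné and Nickl (2010) and Hoffmann and Nickl (2011), who also study how typical such conditions are.

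Fix a $C^\infty$ function $\varphi$ supported in $(0,1)^d$, with $|\varphi|\le1$, $\int\varphi=0$, and $\varphi=1$ on $[3/8,5/8]^d$. For a cube $R$ of side $u_R$, let $\varphi_R$ be its copy on $R$, obtained by translating and dilating the argument.

**Theorem 2:** *Let $\tilde f$ be defined with (3.2), and let $0<\gamma\le k$.*

*(i) For every bounded density, $\mathrm{MISE}_A(\tilde f)/M_A\le1+O(1/\log n)$ uniformly over windows with $M_A\ge(\log n)^5/n$.*

*(ii) For every $f\in\mathcal F_\gamma$ and every fixed weight $w$,*
$$\mathrm{MISE}_w(\tilde f)\le(1+o(1))M_w+o\big(n^{-2\gamma/(2\gamma+d)}\big).$$

*(iii) If $f\in\mathcal F_\gamma$ is uniformly rough, then $\tilde f$ is efficient for every weight with $\int w>0$.*

*(iv) Suppose $\gamma$ is not an integer and $f_0\in\mathcal F_\gamma$ is positive on $\Omega$. Let $\varepsilon_R$ be independent fair signs, indexed by the dyadic cubes in $\Omega$. For every sufficiently small $\kappa>0$,*
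$$f=f_0+\kappa\sum_R\varepsilon_Ru_R^\gamma\varphi_R$$
*is almost surely a density to which (iii) applies, with a larger $\Lambda$.*

The next theorem shows that the remainders are unavoidable. Define

$$\rho_n=n^{-(2\gamma+\alpha)/(2\gamma+d)}.$$

**Theorem 3:** *Let $\gamma>0$ and $0\le\alpha<d$. There are constants $c,C>0$ such that, for any sequence of estimators $T_n$, the following hold.*

*(i) For each large $n$ there are $f\in\mathcal F_\gamma$ and a box $A$ with*
$$M_A\le C/n,\qquad \mathrm{MISE}_A(T_n)\ge c(\log n)/n.$$

*(ii) For each large $n$ there are $f\in\mathcal F_\gamma$ and $w\in\mathcal W_\alpha$ with*
$$M_w=o(\rho_n),\qquad \mathrm{MISE}_w(T_n)\ge c\rho_n.$$

*(iii) For every positive sequence $\delta_n\to0$ there is a fixed pair $f\in\mathcal F_\gamma$, $w\in\mathcal W_\alpha$ with*
$$\limsup_n\frac{\mathrm{MISE}_w(T_n)}{M_w+\delta_n\rho_n}=\infty.$$

Part (iii), with $\alpha=0$, shows that no rate can be attached to the last $o(\cdot)$ in Theorem 2(ii). It also shows that no estimator satisfies Theorem 2(iii) with the roughness condition deleted.

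For $\gamma\le k$ and $f\in\mathcal F_\gamma$, take $h=n^{-1/(2\gamma+d)}$. The bias of $\hat f_h$ is $O(h^\gamma)$ and its fourth central moment is $O((nh^d)^{-2})$. Hence, uniformly over $\mathcal F_\gamma$,

$$M_1\le S_n\le Cn^{-2\gamma/(2\gamma+d)}. \tag{3.4}$$

Now fix $\lambda_0>1$. Apply Theorem 1 with $B=\Lambda$ and with $m$ a sufficiently small fixed fraction of $n$. Together with Theorem 3, this gives

$$\inf_T\ \sup_{f\in\mathcal F_\gamma,\;w\in\mathcal W_\alpha}\big[\mathrm{MISE}_w(T)-\lambda_0M_w\big]\asymp\rho_n\qquad(0<\gamma\le k,\ 0\le\alpha<d). \tag{3.5}$$

For $\alpha=0$ the upper bound uses only $\mathrm{MISE}_w\le\mathrm{MISE}_1$. With windows in place of $\mathcal W_\alpha$, the exact order is $(\log n)/n$.

The classical rate for a kernel of order $k$ is $n^{-2k/(2k+d)}$. The last theorem determines when the cost (3.5) is negligible on that scale.

**Theorem 4:** *Let $0<\gamma\le k$ and $\alpha\ge0$. There exist estimators $T_n$ and constants $\lambda_n\to1$ with*

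$$\sup_{f\in\mathcal F_\gamma,\;w\in\mathcal W_\alpha}\big[\mathrm{MISE}_w(T_n)-\lambda_nM_w\big]=o\big(n^{-2k/(2k+d)}\big)$$

*if and only if*

$$2\gamma d+(2k+d)\alpha>2kd. \tag{3.6}$$

*The estimator $\tilde f$ with (3.2) has this property for all such $(\alpha,\gamma)$.*

## 4. Remarks

**Remark 4.1.** Marron's weight is covered without the roughness condition. Let $d=1$, and let $f$ be bounded, and continuous and positive on $[a,b]\subset\Omega$. Divide $[a,b]$ into finitely many intervals on which $f$ varies by a factor at most $1+\epsilon$. Summing Theorem 1(i) under (3.2), and applying (1.1) to $w=1_{[a,b]}/f$, gives

$$\mathrm{MISE}_w(\tilde f)\le(1+\epsilon)\lambda M_w+O((\log n)^4/n).$$

In his range $n^{-1+\delta}\le h\le n^{-\delta}$, the variance term is at least $cn^{\delta-1}$, so the remainder is negligible. Thus $\tilde f$ meets his benchmark on every such interval, and the interval need not be known.

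**Remark 4.2.** The root of (2.3) lies between the smallest and largest of the values $\bar f_h(x)$, and so does $\tilde f(x)$. Since $h\mapsto\bar f_h(x)$ is continuous on $(0,\infty]$, one has $\tilde f(x)=\bar f_{h(x)}(x)$ for some $h(x)$. In this sense the procedure selects a local bandwidth.

**Remark 4.3.** The list $\mathcal D$ is infinite, and no claim of computational efficiency is made. The statements about windows use only its finite part (D1).

**Remark 4.4.** Two questions are left open. The first is whether $\lambda$ can be replaced by exactly 1 while $\tau$ remains of order $1/n$. The second concerns equality in (3.6) with $\alpha>0$. There Theorem 4 rules out a uniform result, but not a result for each fixed pair $(f,w)$. Strictly below the boundary, Theorem 3(iii) rules out both.

## 5. Proof of Theorem 1

Let $g$ be one of $g_1,\dots,g_m$, chosen uniformly and independently of the data. By Jensen's inequality, $\mathrm{MISE}_w(\tilde f)\le\mathrm{MISE}_w(g)$ for every $w$. It is therefore enough to prove the theorem for $g$. Integrals in this section are over $\Omega$. Define

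$$G_{h,\psi}=(g-f)^2-\big(g+\psi(\bar f_h-g)-f\big)^2,\qquad s=S_n+1/n.$$

Three lemmas are needed.

**Lemma A:** *For $(w,h,\psi)\in\mathcal D\times\mathcal H\times\Psi$,*
$$E\int wG_{h,\psi}\le C\tau[L(w)+\log n].$$

**Lemma B:** *For each $h>0$ there is $h'\in\mathcal H$ such that, for all weights $w$,*
$$\mathrm{MISE}_w(\bar f_{h'})\le\lambda\,\mathrm{MISE}_w(\hat f_h)+CB^2/n.$$
*There is also $h_0\in\mathcal H$ with $E\int(\bar f_{h_0}-f)^4\le Cs^2$.*

**Lemma C:** *If $\mathrm{soft}_a\in\Psi$ and $a>0$, then*
$$V(a):=E\int(|g-f|-2a)_+^2\le Cs^2/a^2+C\tau\log n.$$

The theorem is deduced first. Lemma A with $\psi$ the identity, combined with Lemma B, gives

$$\mathrm{MISE}_w(g)\le\lambda\,\mathrm{MISE}_w(\hat f_h)+C\tau[L(w)+\log n]\qquad(w\in\mathcal D,\ h>0). \tag{5.1}$$

*Part (ii).* By Kolmogorov and Tikhomirov (1961), the logarithm of the $2^{-j}$-packing number of $\mathcal W_\alpha$ is at most $s_j=\lceil C2^{jd/\alpha}\rceil$. Hence there are $z_j\in\mathcal N(j,s_j)$ with $\|z_j-w\|_\infty\le2^{-j}$. Put $w_j=(z_j-3\cdot2^{-j})_+$. Then $w_0=0$ and

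$$(w-4\cdot2^{-j})_+\le w_j\le(w-2\cdot2^{-j})_+\le w_{j+1}\le w.$$

So $2^{j-2}(w_{j+1}-w_j)$ is a weight. It belongs to (D3), with length at most $C2^{jd/\alpha}$.

Apply (5.1) to these weights with a common $h$, multiply by $2^{2-j}$, and sum over $j<J$. Since $0\le w-w_J\le4\cdot2^{-J}$ and $\alpha<d$,

$$\mathrm{MISE}_w(g)\le\lambda\,\mathrm{MISE}_w(\hat f_h)+C\tau\big[2^{J(d/\alpha-1)}+\log n\big]+4\cdot2^{-J}\,\mathrm{MISE}_1(g).$$

By (5.1), $\mathrm{MISE}_1(g)\le2M_1+C\tau\log n$. Let $J\ge0$ be the least integer with $2^{Jd/\alpha}\ge1+nM_1$. Using $1/n\le\tau$ and taking the infimum over $h$ proves (ii).

*Part (iii).* Put $\delta=\|w-w'\|_1$. By (5.1) it may be assumed that $\delta>0$. Let $a$ be the least power of 2 that is at least $\min(B,s^{1/2}\delta^{-1/4})$. Then $\mathrm{soft}_a$ and $\psi=\mathrm{clip}_{2a}$ belong to $\Psi$.

Given $h$, take $h'$ from Lemma B and put $g'=g+\psi(\bar f_{h'}-g)$. At each point, $g'$ is the projection of $\bar f_{h'}$ onto $[g-2a,g+2a]$. Either $g'$ is at least as close to $f$ as $\bar f_{h'}$ is, or it is the point of that interval nearest to $f$. Thus

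$$(g'-f)^2\le(\bar f_{h'}-f)^2+(|g-f|-2a)_+^2.$$

Also $|g'-g|\le2a$, so

$$|G_{h',\psi}|\le(|g-f|+2a)^2\le2(|g-f|-2a)_+^2+32a^2.$$

These bounds and Lemmas A and B give

$$\begin{aligned}\mathrm{MISE}_w(g)&=E\int w(g'-f)^2+E\int w'G_{h',\psi}+E\int(w-w')G_{h',\psi}\\&\le\lambda\,\mathrm{MISE}_w(\hat f_h)+C\tau[L(w')+\log n]+3V(a)+32a^2\delta.\end{aligned}$$

Here $a^2\delta\le4s\delta^{1/2}$. If $a\ge B$, then $V(a)=0$. Otherwise $a^2\ge s\delta^{-1/2}$, and Lemma C gives $V(a)\le Cs\delta^{1/2}+C\tau\log n$. Since $s\delta^{1/2}\le S_n\delta^{1/2}+\tau$, part (iii) follows.

*Part (i).* Apply (iii) with $w'$ from (D1), so that $\delta\le n^{-2}$. Taking $h=n$ in the definition of $S_n$ shows that $S_n\le CB^2$. Hence $S_n\delta^{1/2}\le C\tau$, which proves (i).

**Proof of Lemma A:** Put $\eta=1/(8B^2)$ and $r_t(e)=v_{t,e}(Y_t)-\int v_{t,e}g_t$. Then $|r_t(e)|\le2B^2$. By (2.3), $\sum_e\pi_t(e)r_t(e)=0$, so the update preserves total mass. In particular $\pi_{m+1}(e)\le1$, which means that

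$$\sum_{t=1}^m\log(1+\eta r_t(e))\le-\log\pi_1(e)\le L(w)+C\log n. \tag{5.2}$$

Fix $e$, and write $z=\psi(\bar f_h-g_t)$ and $v=wz$. Let $E_t$ denote expectation given all observations preceding $Y_t$. Then

$$E_tr_t=\int wz(f-g_t),\qquad E_tr_t^2\le2\int v^2f+2\int v^2\int g_t^2\le4B^2\int wz^2.$$

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/4$,

$$E_t\log(1+\eta r_t)\ge\frac\eta2\int w\big[2z(f-g_t)-z^2\big]=\frac\eta2\int w\big[(g_t-f)^2-(g_t+z-f)^2\big].$$

Take expectations in (5.2) and divide by $m\eta/2$. ∎

**Proof of Lemma B:** By (3.1), $p$ can be chosen so that each $h\ge n^{-2}$ has an $h'\in\mathcal H$ with $\|K_h-K_{h'}\|_\infty\le C/n$. For $h>n$, take $h'=\infty$ and $K_\infty=0$.

Let $f_h^*$ be the untruncated estimator based on the first $n-m$ observations. It has the same bias as $\hat f_h$ and $\lambda$ times its variance. Truncation to $[0,B]$ does not increase the error. Replacing $h$ by $h'$ then changes the squared error by at most $CB/n$. This proves the first claim for $h\ge n^{-2}$.

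If $h<n^{-2}$, then $P[\hat f_h(x)\ne0]\le nB(2h)^d\le2^dB/n$. Hence

$$f(x)^2\le E(\hat f_h(x)-f(x))^2+2^dBf(x)^2/n.$$

Since $\int f^2\le B$, the claim holds with $h'=\infty$.

For the second claim, let $\|\cdot\|$ be the $L_4$ norm over the sample and $x\in\Omega$, and put $f_h=K_h*f$. Given the first $n-m$ observations, the conditional mean of $\hat f_h-f_h$ is $(f_h^*-f_h)/\lambda$. Jensen's inequality gives

$$\|f_h^*-f_h\|\le2\|\hat f_h-f_h\|,\qquad \|f_h-f\|\le\|\hat f_h-f\|.$$

Therefore $\|\bar f_{h'}-f\|\le5\|\hat f_h-f\|+C/n$ for $h\ge n^{-2}$. Choose $h$ nearly attaining $S_n$. ∎

**Proof of Lemma C:** Put $b=\bar f_{h_0}-f$ and $z=\mathrm{soft}_a(\bar f_{h_0}-g)$. Since $z(\bar f_{h_0}-g)=|z|(|z|+a)$,

$$G_{h_0,\mathrm{soft}_a}=2z(\bar f_{h_0}-g-b)-z^2\ge z^2-2|z|(|b|-a)_+\ge\tfrac12z^2-2(|b|-a)_+^2.$$

Lemma A with $w=1$ now yields

$$E\int z^2\le4E\int(|b|-a)_+^2+C\tau\log n.$$

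Finally, $(|g-f|-2a)_+\le|z|+(|b|-a)_+$ and $(|b|-a)_+^2\le b^4/a^2$. An application of Lemma B completes the proof. ∎

## 6. Proof of Theorem 2

Constants in this section may depend on $f$ and $w$. Under (3.2), $\lambda=1+O(1/\log n)$ and $\tau=O((\log n)^3/n)$. Also $f\le B$ for large $n$. Thus (i) follows from Theorem 1(i).

For (ii), fix $\delta>0$ and choose $w'$ in (D2) with $\|w-w'\|_1\le\delta$. By (3.4), the remainder in Theorem 1(iii) is at most

$$C\delta^{1/2}n^{-2\gamma/(2\gamma+d)}+O((\log n)^4/n),$$

where $C$ does not depend on $\delta$. Since $\delta$ is arbitrary, (ii) follows.

*Part (iii).* In view of (ii), it suffices to prove

$$M_w\ge cn^{-2\gamma/(2\gamma+d)}. \tag{6.1}$$

Choose a set $A$ of positive measure on which $w$ is bounded away from zero. Put

$$A_y=\{x:\ x+iy\in A\text{ for }i=0,\dots,l\}.$$

Continuity of translation in $L_1$ gives $|A\setminus A_y|\to0$ as $y\to0$. Since $f\in\mathcal F_\gamma$, both $|\Delta_y^{l-1}f|$ and $|\Delta_y^lf|$ are at most $C|y|^\gamma$. So by (3.3), for each small $u$ there is $y$ with $|y|\le u$ and

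$$\int_{A_y}(\Delta_y^lf)^2\ge cu^{2\gamma}. \tag{6.2}$$

In particular $f$ does not vanish almost everywhere on $A$, and hence $\int wf>0$.

For $u\le h$, the smoothed density $f_h=K_h*f$ satisfies

$$|\Delta_y^lf_h|\le\|\Delta_yK_h\|_1\,\|\Delta_y^{l-1}f\|_\infty\le C(u/h)^\theta u^\gamma.$$

Take $u=\epsilon\min(h,1)$ with $\epsilon$ fixed and small. Then (6.2) and Minkowski's inequality give, for all $h>0$,

$$4^l\int_A(f_h-f)^2\ge\int_{A_y}\big(\Delta_y^l(f-f_h)\big)^2\ge c\min(h,1)^{2\gamma}.$$

The quantity $nh^d\int w\,\mathrm{Var}(\hat f_h)$ does not depend on $n$, and it tends to $\int K^2\int wf>0$ as $h\to0$. Thus $\mathrm{MISE}_w(\hat f_h)$ is at least $c[h^{2\gamma}+(nh^d)^{-1}]$ for $h$ below a fixed constant, and at least $c$ for larger $h$. This proves (6.1).

*Part (iv).* The terms with $u_R=2^{-j}$ have disjoint supports, so the derivatives of order $i$ of their sum are $O(2^{-j(\gamma-i)})$. Let $r=\lfloor\gamma\rfloor$. Splitting the sum over $j$ at $2^{-j}\approx|x-y|$ shows that the $r$-th derivatives of the series have increments $O(|x-y|^{\gamma-r})$, whatever the signs. This step uses $r<\gamma<r+1$. The series is supported in $\Omega$ and integrates to zero. Hence $f$ is a Hölder density for small $\kappa$.

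For a cube $R$, let $R^-$ be the half with smaller first coordinate. The derivative $\partial_1^l\varphi$ is not identically zero on $\Omega^-$. Hence there is $t\in(0,1/(2l))$ with

$$c_*=\int_{\Omega^-}(\Delta^l_{te_1}\varphi)^2>0,$$

where $e_1$ is the first unit vector. Let $u=2^{-j}$ and $y=tue_1$. Call a dyadic cube $R$ of side $u$ *good* if

$$\int_{R^-}(\Delta_y^lf)^2\ge c_*\kappa^2u^{2\gamma+d}.$$

Condition on the signs at all other levels. The integral then depends only on $\varepsilon_R$. By the parallelogram identity, at least one of its two values makes $R$ good. So the cubes of side $u$ are good independently, each with conditional probability at least $1/2$.

By Hoeffding's inequality and the Borel–Cantelli lemma, the following holds almost surely. For every dyadic cube $Q$ and all large $j$, at least a third of the subcubes of $Q$ of side $2^{-j}$ are good. On this event, for every measurable $A\subset\Omega$ and all large $j$,

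$$u^{-2\gamma}\int_A(\Delta_y^lf)^2\ge\tfrac13c_*\kappa^2|Q|-C|Q\setminus A|.$$

If $|A|>0$, the Lebesgue density theorem provides a $Q$ for which the right side is positive. This gives (3.3) along $u=2^{-j}$. Monotonicity of the supremum in (3.3) extends it to all $u$. ∎

## 7. Proofs of Theorems 3 and 4

By dilating a smooth compactly supported density with a flat top, choose a density $f_0\in\frac12\mathcal C_\gamma(\mathbb R^d)$ that equals a constant $c_0>0$ on $[-1,2]^d$.

Let $R^\circ$ be the cube concentric with $R$ whose side is $u_R/8$. Then $\varphi_R=1$ within distance $u_R/16$ of $R^\circ$. Fix a nonzero $C^\infty$ function $\chi$ supported in $\Omega^\circ$, with $0\le\chi\le1$, and define $\chi_R$ in the same way as $\varphi_R$.

Two elementary facts will be used. First, a sum $\sum_R b_R\varphi_R$ or $\sum_Rb_R\chi_R$, over nonoverlapping cubes in $\Omega$ and with $|b_R|\le u_R^\beta$, lies in a fixed multiple of $\mathcal C_\beta$. Second, for nonoverlapping cubes of a common side $u\le h$ and $|b_R|\le1$,

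$$\Big\|K_h*\sum_Rb_R\varphi_R\Big\|_\infty\le C(u/h)^\theta. \tag{7.1}$$

Indeed, at most $C(h/u)^d$ cubes contribute at a given point. Since $\int\varphi=0$, each contributes at most $C(u/h)^{d+\theta}$.

**Proof of Theorem 3(i):** This part uses the two-point argument of Lepski (1990) and Brown and Low (1996). Let $u$ be the largest power of $1/2$ with $u^{2\gamma+d}\le n^{-1/2}$. Choose a constant $\kappa>0$ such that $n^{\kappa/c_0}\le u^{-d}$, and put $a^2=\kappa(\log n)/(nu^d)$.

For each dyadic cube $R\subset\Omega$ of side $u$, the density $f_R=f_0+a\varphi_R$ belongs to $\mathcal F_\gamma$ when $n$ is large. Under $f_0$, its sample likelihood ratio has second moment at most $(1+a^2u^d/c_0)^n\le u^{-d}$.

Let $r_R(x)$ and $r_0(x)$ be the mean square errors of $T_n(x)$ under $f_R$ and $f_0$. For $x\in R^\circ$, the Cauchy–Schwarz inequality gives

$$a\le E_{f_R}|T_n(x)-f_R(x)|+E_{f_R}|T_n(x)-f_0(x)|\le r_R(x)^{1/2}+(u^{-d}r_0(x))^{1/2}.$$

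Square this and integrate over $R^\circ$. Either

$$\int_{R^\circ}r_R\ge\tfrac14a^2(u/8)^d$$

for some $R$, or $\int_{R^\circ}r_0\ge\frac14u^da^2(u/8)^d$ for all $u^{-d}$ cubes $R$. In the second case $\int_\Omega r_0\ge\frac14a^2(u/8)^d$.

Take $(f,A)=(f_R,R^\circ)$ in the first case and $(f,A)=(f_0,\Omega)$ in the second. Then $\mathrm{MISE}_A(T_n)\ge c(\log n)/n$. The bandwidths $u/16$ and 1, respectively, have no bias on $A$ and give $M_A\le C/n$. ∎

**Proof of Theorem 3(ii):** The density will switch at random between two values on a fine scale. A second, coarser scale makes each value nearly the mean of a kernel estimator with negligible variance. The weight picks out the places where one of the values is taken. For use in (iii), the construction is made inside an arbitrary fixed dyadic cube $\Omega'\subset\Omega$.

Let $u$ and $U$ be the largest powers of $1/2$ satisfying $nu^{2\gamma+d}\le1$ and $U\le1/\log n$. Put $a=c_1u^\gamma$, so that $a^2u^\alpha\asymp\rho_n$. For large $n$, tile $\Omega'$ by cubes $Q$ of side $U$, and tile each $Q^\circ$ by cubes $R$ of side $u$. For $\omega_R\in\{0,1\}$ and $\sigma\in\{0,1\}$, define

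$$\xi=a\sum_Q\varphi_Q-a\sum_R\omega_R\varphi_R,\qquad w^\sigma=c_2u^\alpha\sum_{R:\,\omega_R=\sigma}\chi_R.$$

For small constants $c_1$ and $c_2$, the function $f=f_0+\xi$ lies in $\mathcal F_\gamma$ and is at least $c_0/2$ on $\Omega$, and $w^\sigma\in\mathcal W_\alpha$. The sum $w^0+w^1$ does not depend on $\omega$, and its integral is $cu^\alpha|\Omega'|$.

Put $h_0=U/16$ and $h_1=U^{1/2}$. On the support of $w^0$, one has $\xi=a$, while (7.1) gives $K_{h_0}*\xi=a+O(a(u/U)^\theta)$. On the support of $w^1$, one has $\xi=0$ and $K_{h_1}*\xi=O(aU^{\theta/2})$. Hence, uniformly in $\omega$ and $\sigma$,

$$\int w^\sigma(K_{h_\sigma}*\xi-\xi)^2=o(\rho_n). \tag{7.2}$$

For either bandwidth, $f_0$ contributes no bias on $\Omega$. The variance is $O((\log n)^d/n)$, which is $o(\rho_n)$ because $\alpha<d$. Thus $M_{w^\sigma}=o(\rho_n)$.

Changing one $\omega_R$ changes $f$ by $a$ on $R^\circ$. The Kullback–Leibler divergence between the two sample distributions is at most $2na^2u^d/c_0\le2c_1^2/c_0$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. So for $x\in R^\circ$, the two corresponding values of $P[|T_n(x)-f(x)|\ge a/2]$ sum to at least $1/2$.

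Define

$$Z=\frac{\int w^\sigma(x)\,P[|T_n(x)-f(x)|\ge a/2]\,dx}{\int(w^0+w^1)}\in[0,1].$$

Let $\sigma$ and the $\omega_R$ be independent fair bits. Average first over $\sigma$, and then over $\omega$ as in Assouad's lemma. This gives the first of the inequalities

$$E_{\omega,\sigma}Z\ge\tfrac18,\qquad \mathrm{MISE}_{w^\sigma}(T_n)\ge c|\Omega'|\rho_nZ, \tag{7.3}$$

and Markov's inequality gives the second. Take $\Omega'=\Omega$ and choose $(\omega,\sigma)$ with $Z\ge1/8$. ∎

**Proof of Theorem 3(iii):** The construction is repeated in dyadic cubes $\Omega_j\subset[4^{-j},2\cdot4^{-j}]^d$, at increasing sample sizes $n_j$. A subscript $j$ marks the objects of stage $j$.

Start with $n_0=1$. Given the earlier stages, choose $\Omega_j$ with $|\Omega_j|\le2^{-j}/n_{j-1}$. Then choose $n=n_j$ so large that:

(a) $U_j^{1/2}$ is smaller than $u_i/16$ and than the distance from $\Omega_j$ to $\Omega_i$, for every $i<j$;

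(b) the left side of (7.2), $(\log n)^d/n$ and $\delta_n\rho_n$ are all at most $|\Omega_j|\rho_n/j$.

Use independent fair bits at all stages, and put

$$f=f_0+\sum_j\xi_j,\qquad w=\sum_jw_j^{\sigma_j}.$$

The stages have disjoint supports, so $f\in\mathcal F_\gamma$ and $w\in\mathcal W_\alpha$.

Take $n=n_j$ and the bandwidth $h=h_{\sigma_j}$ of stage $j$. The bias is controlled separately on three sets.

* On the supports of the earlier weights it is zero, because by (a) the density is constant over the kernel window.
* On the support of the $j$-th weight, the earlier stages contribute nothing, again by (a). The later cubes have total volume at most $1/n$, so they change the bias by at most $Ch^{-d}/n$.
* On the later cubes the bias is bounded, so they contribute at most $C/n$ to the integrated squared bias.

The variance is $O((\log n)^d/n)$. By (b), for every choice of the bits,

$$M_w+\delta_n\rho_n\le C|\Omega_j|\rho_n/j\qquad(n=n_j).$$

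The proof of (7.3) applies conditionally on the bits of the other stages. It gives variables $Z_j\in[0,1]$ with $EZ_j\ge1/8$ and

$$\mathrm{MISE}_w(T_{n_j})\ge c|\Omega_j|\rho_{n_j}Z_j.$$

By the reverse Fatou lemma, $E\limsup_jZ_j\ge1/8$. Hence some choice of the bits has $\limsup_jZ_j\ge1/8$. For that choice, the ratio in (iii) is at least $cjZ_j$ at $n=n_j$, and so is unbounded. ∎

**Proof of Theorem 4:** Condition (3.6) is equivalent to

$$\frac{2\gamma+\alpha}{2\gamma+d}>\frac{2k}{2k+d}.$$

Suppose it holds. Then $\alpha>0$, since $\gamma\le k$. The classes $\mathcal W_\alpha$ are nested, and (3.6) holds for all $\alpha$ sufficiently close to $d$, so it may be assumed that $\alpha<d$. Under (3.2), Theorem 1(ii) and (3.4) bound the supremum, with $\lambda_n=\lambda$, by $C(\log n)^3\rho_n$. This is $o(n^{-2k/(2k+d)})$.

Suppose (3.6) fails. Then $\alpha<d$ and $\rho_n\ge n^{-2k/(2k+d)}$. By Theorem 3(ii), for any estimators and any bounded sequence $\lambda_n$, the supremum is at least $(c-o(1))\rho_n$. ∎
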